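# Exact Coexistence Criteria for the Discrete-time Networked Bivirus SIS Model Need Degree $\Theta(n^2 3^n)$ Unless the Endemic Profiles Are Ordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how complicated a necessary and sufficient condition for coexistence, or for global exclusion, must be in the discrete-time networked competitive bivirus susceptible-infected-susceptible (SIS) model. We consider weighted directed networks on $n$ nodes under the usual bound on the sampling period, and we treat the healing rates and both single-virus endemic equilibria as known. If these equilibria are ordered, they settle both questions. If they are not ordered and $n\ge5$, the least degree of a finite family of polynomial inequalities in the infection rates that settles either question for almost all rates is $\Theta(n^23^n)$. Consequently, an exact criterion made of spectral radii of nonnegative matrices that are affine in the infection rates needs a matrix of order $\Omega(n^23^n)$. Under the same hypotheses, along a set of linear parameter paths of positive measure, the exclusion threshold has no finite formula in radicals, eigenvalues of matrices of subexponential order, and single-virus endemic equilibria on $n$ nodes.

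## I. Introduction

A single virus spreading over a strongly connected SIS network dies out or persists according to the spectral radius of one $n\times n$ matrix [2]. Much of the work on two competing viruses looks for conditions of a similar kind.

Several sufficient conditions are known. In continuous time, a spectral radius governs the local stability of each single-virus equilibrium [4], and a coexistence equilibrium exists if each virus can invade the other [5]. The discrete-time model was studied in [3], [6] and by Gracy, Liu, Başar and Uribe [1]. Theorem 6 of [1] rules out coexistence when one single-virus endemic equilibrium exceeds the other at every node. The same paper asks when a single-virus equilibrium attracts globally although both reproduction numbers exceed one.

The closest negative result that we know is due to Anderson and Ye [7]. They give a four-node network with one attractive boundary equilibrium and one attractive coexistence equilibrium. Hence the two local tests do not determine the global outcome. This leaves open whether further tests of the same kind would do so. We show that they would have to be exponentially large.

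Call the two single-virus endemic equilibria the *profiles*, and put
$$d_n:=2(n-1)(n-3)\,3^{n-4}.$$
Under Assumptions 1–3 below, our contributions are as follows.

i) If the profiles are ordered and distinct, the virus with the larger profile wins globally; see Proposition 1.

ii) Fix any unordered profiles, with $n\ge5$. Every finite family of polynomial inequalities in the infection rates that decides coexistence (resp. global exclusion) almost everywhere has a member of degree at least $d_n$; see Theorem 1. Corollary 1 gives the resulting bound for spectral tests.

iii) Degree $8n^23^n$ suffices, so the lower bound is optimal up to an absolute constant; see Theorem 2.

iv) In the setting of ii), nesting the known tools does not give a formula for the exclusion threshold, for a set of linear parameter paths of positive measure; see Theorem 3.

No complexity-theoretic conjecture is used.

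### Paper Outline

Section II states the model and the problems. Section III treats ordered profiles. Section IV locates an irreducible hypersurface in the boundary of the coexistence set, and Section V proves the two degree bounds. Section VI concerns formulas for the threshold. An example and concluding remarks follow in Sections VII and VIII.

### Notations and Preliminaries

Let $[n]=\{1,\dots,n\}$, let $e_i$ be the $i$th unit vector, and let $\mathbf 1$ be the all-ones vector. For vectors and matrices, $a\le b$ is meant entrywise, $a<b$ means $a\le b$ and $a\ne b$, and $a\ll b$ means strict inequality in every entry. Two vectors are *unordered* if neither $a\le b$ nor $b\le a$. A vector is *constant* if it is a multiple of $\mathbf 1$. The spectral radius is $\rho(\cdot)$. A Metzler matrix $M$ has a real eigenvalue of largest real part, written $\lambda_{\max}(M)$.

## II. Problem Formulation

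### A. Model

Let $x^\ell_i$ be the fraction of node $i$ infected by virus $\ell\in\{1,2\}$, and let $X^\ell=\operatorname{diag}(x^\ell)$. With healing rates $D^\ell=\operatorname{diag}(\delta_i^\ell)$, infection rates $B^\ell=[\beta_{ij}^\ell]$ and sampling period $h>0$, the model of [1], [3] is
$$x^\ell(k+1)=x^\ell(k)+h\big((I-X^1(k)-X^2(k))B^\ell-D^\ell\big)x^\ell(k).\tag{1}$$
Its state space is $\mathcal D=\{(x^1,x^2): x^1,x^2\ge\mathbf 0,\ x^1+x^2\le\mathbf 1\}$, and its one-step map is denoted by $f$. System (1) is the Euler discretization of the continuous-time model in [4], and the two have the same equilibria.

### B. Assumptions

**Assumption 1.** We have $n\ge2$, all $\delta_i^\ell>0$, and $B^1,B^2$ nonnegative and irreducible.

**Assumption 2.** For all $i$ and $\ell$, $h\delta_i^\ell+h\sum_j(\beta_{ij}^1+\beta_{ij}^2)\le1$.

**Assumption 3.** For $\ell=1,2$, $\rho(I-hD^\ell+hB^\ell)>1$.

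Write $(x^1,x^2)\preceq(y^1,y^2)$ if $x^1\le y^1$ and $x^2\ge y^2$. We recall the following.

**Lemma 1.** Consider system (1) under Assumptions 1–3.

i) The map $f$ sends $\mathcal D$ into itself [3, Lemma 1] and preserves $\preceq$ [1, Proposition 1].

ii) The equilibria in $\mathcal D$ at which some virus is absent are $(\mathbf 0,\mathbf 0)$, $(a,\mathbf 0)$ and $(\mathbf 0,b)$, for unique $a,b\in(0,1)^n$ [2]. Every other equilibrium satisfies $x^1,x^2\gg\mathbf 0$ and $x^1+x^2\ll\mathbf 1$ [4, Lemma 3.1].

The vectors $a,b$ are the profiles, and the other equilibria in ii) are the *coexistence equilibria*. We say that virus 2 *wins* if every orbit in $\mathcal D$ with $x^2(0)\ne\mathbf 0$ converges to $(\mathbf 0,b)$.

### C. Networks with prescribed profiles

The profiles equal $a,b$ exactly when
$$\beta_{ij}^1=\frac{\delta_i^1a_i}{(1-a_i)a_j}\,p_{ij},\qquad \beta_{ij}^2=\frac{\delta_i^2b_i}{(1-b_i)b_j}\,q_{ij}\tag{2}$$
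for row-stochastic matrices $P=[p_{ij}]$ and $Q=[q_{ij}]$. Put $x_i^1=a_iu_i$, $x_i^2=b_iv_i$ and $s_i=1-a_iu_i-b_iv_i$. From now on, states are written as $z=(u,v)$ and parameters as $\theta=(P,Q)$. The one-step increments of $u_i$ and $v_i$ are positive multiples of
$$F_i=s_i(Pu)_i-(1-a_i)u_i,\qquad G_i=s_i(Qv)_i-(1-b_i)v_i.\tag{3}$$
Let $\Phi(z,\theta)=(F,G)$ and $J=\partial\Phi/\partial z$. With $c_i=(1-a_i)/(1-b_i)$ and $C=\operatorname{diag}(c)$, the invasion numbers are
$$R_1=\rho(C^{-1}P),\qquad R_2=\rho(CQ).$$
At a coexistence equilibrium, $u$ and $v$ are positive eigenvectors, so
$$\rho\Big(\operatorname{diag}\Big(\frac{s_i}{1-a_i}\Big)P\Big)=\rho\Big(\operatorname{diag}\Big(\frac{s_i}{1-b_i}\Big)Q\Big)=1.\tag{4}$$
If $u$ is constant there, then $s=\mathbf 1-a$ and (4) gives $R_2=1$. Likewise, constant $v$ gives $R_1=1$. Thus
$$R_1\ne1,\ R_2\ne1\ \Longrightarrow\ u,v\text{ are nonconstant at every coexistence equilibrium.}\tag{5}$$

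Fix $a,b,D^1,D^2$. Let $\mathcal A$ be the affine space of complex pairs $(P,Q)$ with unit row sums. Its dimension is $m=2n(n-1)$. Let $\mathcal P\subset\mathcal A$ be the set of pairs with positive real entries. The rates (2) are bounded on $\mathcal P$, and we fix any $h$ for which Assumption 2 holds throughout $\mathcal P$. Assumptions 1 and 3 hold there automatically. Define
$$\mathcal C=\{\theta\in\mathcal P:\text{ a coexistence equilibrium exists}\},\qquad \mathcal E=\{\theta\in\mathcal P:\text{ virus 2 wins}\}.$$
Interiors, boundaries and null sets refer to the real points of $\mathcal A$.

### D. Technical preliminaries

We use three standard facts.

**(F1)** [8, Chapter 2]. Projections, interiors and closures of semialgebraic sets are semialgebraic. Projection does not increase dimension. The dimension of a family is at most that of its base plus the largest dimension of a fiber. A semialgebraic set of dimension $k$ has a complex Zariski closure of dimension $k$.

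**(F2)** Multihomogeneous Bézout bound [9]. Split the unknowns of a square polynomial system into groups of sizes $k_j$, and let equation $i$ have degree at most $d_{ij}$ in group $j$. The number of isolated complex solutions is at most the coefficient of $\prod_jT_j^{k_j}$ in $\prod_i\sum_jd_{ij}T_j$.

**(F3)** Let $g$ be an irreducible complex polynomial of degree $d$ in $m\ge2$ variables, and let $\theta,\theta'$ be vectors of indeterminates. As a polynomial in $t$, $g((1-t)\theta+t\theta')$ has Galois group $S_d$ over $\mathbb C(\theta,\theta')$. This is the monodromy lemma of [10, Chapter III, §1] applied to a general plane section, together with the equality of monodromy and Galois groups [11].

### E. Problem Statements

A finite family of real polynomials in $\theta$ *decides* $\mathcal S\subset\mathcal P$ if, outside a null set, their signs determine whether $\theta\in\mathcal S$. Let $d(\mathcal S)$ be the least possible maximum degree of such a family.

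The number of polynomials is unrestricted, and their coefficients may depend arbitrarily on $a,b,D^1,D^2,h$. By (2), degree in $\theta$ is degree in the infection rates. We ask:

i) For which profiles is no further information about the network needed?

ii) How large are $d(\mathcal C)$ and $d(\mathcal E)$ for the other profiles?

iii) Do nested eigenvalue and single-virus computations give a formula for the threshold between coexistence and exclusion?

## III. Analysis of Ordered Profiles

We first relate exclusion to the absence of coexistence equilibria, by a standard monotone iteration argument.

**Lemma 2.** Consider system (1) under Assumptions 1–3. If $R_2<1$, virus 2 does not win. If $R_2>1$, it wins if and only if there is no coexistence equilibrium.

*Proof:* Let $CQ\pi=R_2\pi$ with $\pi\gg\mathbf 0$. At $z=(\alpha\mathbf 1,\varepsilon\pi)$,
$$F_i=\alpha(s_i-1+a_i),\qquad G_i=\varepsilon(1-b_i)\pi_i\Big(\frac{R_2s_i}{1-a_i}-1\Big).$$
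If $R_2<1$, take $\alpha<1$ close to $1$ and then $\varepsilon>0$ small. We get $z\preceq f(z)$, so the orbit of $z$ keeps $u\ge\alpha\mathbf 1$.

Let $R_2>1$. A coexistence equilibrium clearly prevents virus 2 from winning, so suppose that there is none. Fix $\alpha>1$ close to $1$. For all small $\varepsilon>0$ we have $z\in\mathcal D$ and $f(z)\preceq z$. The orbit of $z$ therefore decreases to an equilibrium with $v\ge\varepsilon\pi$, which must be $(\mathbf 0,\mathbf 1)$.

The orbit of the largest state, $x^1=\mathbf 1$ and $x^2=\mathbf 0$, decreases to the single-virus equilibrium of virus 1. Hence every orbit has $\limsup_k u_i(k)\le1$ and, symmetrically, $\limsup_k v_i(k)\le1$.

Assumptions 1 and 2 give $h\delta_i^2<1$ and $s(k)\gg\mathbf 0$ for $k\ge1$. By irreducibility, $v(0)\ne\mathbf 0$ then implies $v(k)\gg\mathbf 0$ for large $k$. Such an orbit satisfies $z(k)\preceq(\alpha\mathbf 1,\varepsilon\pi)$ for some $k$ and some small $\varepsilon$. Comparison gives $u\to\mathbf 0$ and $\liminf_k v_i(k)\ge1$, so virus 2 wins. ∎

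**Proposition 1.** Consider system (1) under Assumptions 1–3. If $a<b$, there is no coexistence equilibrium and virus 2 wins.

*Proof:* Suppose that $(u,v)$ is a coexistence equilibrium. Let $M=\max_iu_i$ and $\mu=\min_iv_i$. At an index with $u_i=M$, the equation $F_i=0$ gives $s_i\ge1-a_i$, that is, $a_iM+b_iv_i\le a_i$. Hence $M+\mu\le1$.

At any index with $v_j=\mu$ we now have
$$s_j\ge1-b_j(M+\mu)\ge1-b_j,\qquad (Qv)_j\ge\mu.$$
Since $G_j=0$, all these inequalities are equalities. Thus $a_j=b_j$, and $v_k=\mu$ whenever $q_{jk}>0$. Irreducibility gives $a=b$, a contradiction.

Finally, $CQ>Q$ implies $R_2>1$, and Lemma 2 applies. ∎

If $a=b$, every $(\alpha\mathbf 1,(1-\alpha)\mathbf 1)$ with $0<\alpha<1$ is a coexistence equilibrium. Therefore $d(\mathcal C)=d(\mathcal E)=0$ for all ordered profiles.

**Remark 1.** For $a\ll b$, the first conclusion of Proposition 1 is [1, Theorem 6]. We gave a direct proof because the argument there only shows that two of three alternatives exclude each other, which does not remove the third. Since equilibria do not depend on $h$, this conclusion also holds in continuous time, a case described as unknown in [1]. For the same reason, all our statements about $\mathcal C$ hold in continuous time.

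## IV. Analysis of the Boundary of the Coexistence Set

In Sections IV–VI the profiles are unordered. We label the nodes so that node 1 maximizes $a_i/b_i$ and $a_2<b_2$. Then $c_1<1<c_2$.

The next result shows that the invasion numbers fail to decide the outcome for every such pair of profiles.

**Proposition 2.** Suppose that $n\ge3$. There is an open convex set $\mathcal U\subset\mathcal P$ on which $R_1<1<R_2$, and such that both $\mathcal U\cap\mathcal C$ and $\mathcal U\setminus\mathcal C$ have nonempty interior.

*Proof:* Choose $\mu$ with $c_1b_1/a_1<\mu<b_1/a_1$. By the choice of node 1, $a_3\mu<\min(a_3,b_3)$. We can therefore choose $p$ with
$$\frac{1-a_3}{1-a_3\mu}<p<\min(1,c_3).$$
Define two pairs in the closure of $\mathcal P$. In $\theta^0$, rows 1 and 3 of $P$ are $e_3^\top$ and $pe_3^\top+(1-p)e_2^\top$, rows 1 and 3 of $Q$ are $e_1^\top$, and all other rows are $e_2^\top$. In $\theta^1$, $P=Q=\mathbf 1e_2^\top$.

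On the segment joining them, $P$ is triangular after a relabeling, and
$$R_1\le\max(1/c_2,\,p/c_3)<1<c_2\le R_2.$$
Let $\mathcal U$ be the intersection of $\mathcal P$ with a sufficiently small open convex neighborhood of this segment.

Suppose that points of $\mathcal C$ accumulate at $\theta^1$. Taking a subsequential limit in (4) gives $s_2=1-a_2=1-b_2$, which is false. So no point of $\mathcal P$ near $\theta^1$ lies in $\mathcal C$.

Next, consider the state $z$ with
$$u_1=\nu,\quad u_3=\mu,\quad v_1=\varepsilon,\quad v_3=\frac{2\varepsilon}{1-b_3},\quad (u_i,v_i)=(0,1)\ \text{ for } i\ne1,3.\tag{6}$$
At $\theta^0$, with $\nu=b_1/a_1$ and $\varepsilon=0$, our choices give $F_1,F_3>0$. Increase $\nu$ and $\varepsilon$ slightly. Then $z\in\mathcal D$, $F_1,F_3>0$, and
$$G_1=\varepsilon(s_1-1+b_1)<0,\qquad G_3=\varepsilon(s_3-2)<0.$$
These four strict inequalities persist near $\theta^0$. At the other nodes, $F_i\ge0\ge G_i$ for every $\theta\in\mathcal P$, because $v\le\mathbf 1$. Thus $z\preceq f(z)$, and virus 2 does not win. By Lemma 2, all points of $\mathcal P$ near $\theta^0$ lie in $\mathcal C$. ∎

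We now describe the boundary between these two regions. As usual for parametric polynomial systems [13], it lies in a discriminant. We need to identify one irreducible component of that discriminant.

For $\zeta=(\tilde u,\tilde v)$ put $\sigma_i=a_i\tilde u_i+b_i\tilde v_i$. The equation $J\zeta=\mathbf 0$ reads
$$s_i(P\tilde u)_i=(1-a_i)\tilde u_i+\sigma_i(Pu)_i,\qquad s_i(Q\tilde v)_i=(1-b_i)\tilde v_i+\sigma_i(Qv)_i.\tag{7}$$
Call a complex triple $(z,\zeta,\theta)$ *admissible* if $\Phi=\mathbf 0$, $J\zeta=\mathbf 0$, all $s_i\ne0$, and each of the triples $(\mathbf 1,u,\tilde u)$ and $(\mathbf 1,v,\tilde v)$ is linearly independent. Let $\Delta\subset\mathcal A$ be the Zariski closure of the set of $\theta$ that occur in admissible triples. Finally, put
$$\Sigma=\mathcal U\cap\partial\mathcal C,\qquad \Sigma_0=\mathcal U\cap\partial(\operatorname{Int}\mathcal C)\subset\Sigma.$$

**Lemma 3.** Suppose that $n\ge5$. Then:

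i) $\mathcal U\cap\mathcal C$ is closed in $\mathcal U$;

ii) $\dim(\Sigma\setminus\Delta)\le m-2$;

iii) $\Delta$ is an irreducible hypersurface, and every polynomial that vanishes on $\Sigma_0$ vanishes on $\Delta$.

*Proof:* i) Let points of $\mathcal C$ converge to $\theta\in\mathcal U$. A subsequence of their coexistence equilibria converges to an equilibrium for $\theta$ that satisfies (4). Equation (4) fails at $(\mathbf 0,\mathbf 0)$. It fails at the two single-virus equilibria because $R_1\ne1$ and $R_2\ne1$. Hence the limit is a coexistence equilibrium.

ii) Let $\theta\in\Sigma\setminus\Delta$. By i), there is a coexistence equilibrium $z$. The matrix $J$ is singular there, since otherwise the implicit function theorem would give $\theta\in\operatorname{Int}\mathcal C$. Choose a real $\zeta\ne\mathbf 0$ in its kernel.

By (5), $u$ and $v$ are nonconstant. The triple is not admissible, so $\tilde u\in\operatorname{span}(\mathbf 1,u)$ or $\tilde v\in\operatorname{span}(\mathbf 1,v)$. The two cases are symmetric, so let $\tilde u=\alpha\mathbf 1+\alpha'u$. Then (3) and (7) give
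$$\alpha s_i(s_i-1+a_i)=(1-a_i)u_i\sigma_i.\tag{8}$$

Suppose first that $\mathbf 1,v,\tilde v$ are independent. Given $z$, equation (8) determines $\sigma$, and hence $\zeta$, linearly from $(\alpha,\alpha')$. We may normalize this pair to the unit circle. Each row of $P$ satisfies two independent linear equations, and each row of $Q$ satisfies three. Such $\theta$ form a set of dimension at most
$$2n+1+n(n-2)+n(n-3)=m-n+1.$$

Otherwise $\tilde v=\gamma\mathbf 1+\gamma'v$, and we also have
$$\gamma s_i(s_i-1+b_i)=(1-b_i)v_i\sigma_i.\tag{9}$$
Normalize $(\alpha,\alpha',\gamma,\gamma')$ to the unit sphere. For fixed coefficients, (8) and (9) are polynomial equations in $(u_i,v_i)$ alone. They cannot both be identities. If they were, setting $u_i=0$ in (8) would give $\alpha=0$, setting $v_i=0$ in (9) would give $\gamma=0$, and $\sigma_i\equiv0$ would then give $\alpha'=\gamma'=0$. Thus each $(u_i,v_i)$ lies on a curve, and such $\theta$ form a set of dimension at most
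$$3+n+2n(n-2)=m-n+3.$$
Both bounds are at most $m-2$.

iii) The conditions $s_i\ne0$ and the two independence conditions define a nonempty Zariski open set of pairs $(z,\zeta)\in\mathbb C^{4n}$. Over this set, admissibility prescribes $P\mathbf 1,Pu,P\tilde u$ and $Q\mathbf 1,Qv,Q\tilde v$. The admissible triples therefore form a bundle of affine spaces over an irreducible base. This bundle is irreducible, of dimension $4n+2n(n-3)=m$. Scaling $\zeta$ does not change $\theta$, so $\Delta$ is irreducible of dimension at most $m-1$.

By Proposition 2, there are balls of equal radius in $\mathcal U\cap\operatorname{Int}\mathcal C$ and in $\mathcal U\setminus\mathcal C$. Every segment from one ball to the other meets $\Sigma_0$. Projecting along the line through the centers shows that $\dim\Sigma_0\ge m-1$. By ii), $\dim(\Sigma_0\cap\Delta)\ge m-1$. By (F1), the Zariski closure of $\Sigma_0\cap\Delta$ is all of $\Delta$, and $\dim\Delta=m-1$. ∎

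## V. Exact Criteria Have Degree $\Theta(n^23^n)$

Because $\Delta$ is irreducible, we may estimate its degree at parameters with no epidemiological meaning. We use a feedforward network with complex weights. Each node after the first two contributes a factor $3$ to the count. The factor $n^2$ comes from choosing one node in each of two layers.

**Proposition 3.** Suppose that $n\ge5$. Every nonzero polynomial on $\mathcal A$ that vanishes on $\Delta$ has degree at least $d_n$.

*Proof:* **Step 1 (nodes 1 and 2).** Let rows 1 and 2 of $P$ be $e_2^\top$, and let rows 1 and 2 of $Q$ be $e_1^\top$. Where $u_2v_1\ne0$, invertible operations turn the four equations of these nodes into the linear system
$$s_1=1-b_1,\qquad s_2=1-a_2,\qquad u_1=u_2/c_1,\qquad v_2=c_2v_1.$$
Put $r_i=a_i/(b_ic_i)$, so that $r_1>1>r_2>0$. The unique solution has
$$u_2=\frac{1-r_2}{r_1-r_2}>0,\qquad v_1=\frac{r_2(r_1-1)}{r_1-r_2}>0.$$
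It is a nonsingular zero of the four equations, with $u_1\ne u_2$ and $v_1\ne v_2$. We keep nodes 1 and 2 at this solution.

**Step 2 (a line in $\mathcal A$).** For $i\ge3$ write $x_i=a_iu_i$ and $y_i=b_iv_i$. Since $u_1\ne u_2$, the entries $p_{i1},p_{i2}$ can be used to give row $i$ unit sum and to give $(Pu)_i$ any constant term. Thus $(Pu)_i$ can be any affine function of $x_3,\dots,x_n$, and the row depends affinely on that function. The same holds for $(Qv)_i$ and $y_3,\dots,y_n$.

Split the nodes $3,\dots,n$ into $n_1=\lfloor(n-2)/2\rfloor$ *drivers* and $n_2=n-2-n_1$ *responders*. Let $S$ be the sum of $x_j$ over the drivers. Choose the rows so that
$$\frac{a_i}{1-a_i}(Pu)_i=(1+\kappa_i)x_i+\xi_i,\qquad \frac{b_i}{1-b_i}(Qv)_i=2y_i-1,$$
where
$$(\kappa_i,\xi_i)=\begin{cases}(t-3i,\ 1)&\text{for a driver},\\ (0,\ S-\gamma_i)&\text{for a responder}.\end{cases}$$
The constants $\gamma_i$ are chosen in Step 3. This defines a complex line $t\mapsto\theta(t)$ in $\mathcal A$.

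Write $s_i=1/(1+w_i)$ with $w_i\ne\pm1$. The equation $G_i=0$ defines the smooth curve
$$y_i=\frac1{1-w_i},\qquad x_i=\chi(w_i),\qquad \chi(w):=\frac{w^2+1}{w^2-1},\tag{10}$$
on which
$$F_i=\frac{1-a_i}{a_i(1+w_i)}\big(\xi_i-(w_i-\kappa_i)\chi(w_i)\big).\tag{11}$$
So the remaining equations are
$$\phi(w_j)=t-3j\ \text{ for drivers},\qquad \psi(w_i)=S-\gamma_i\ \text{ for responders},$$
where $\phi(w)=w-1/\chi(w)$ and $\psi(w)=w\chi(w)$. Both rational functions have degree three.

The matrix $J$ is block triangular. It has the nonsingular block of Step 1 and one $2\times2$ block for each node $i\ge3$. That block is nonsingular when $w_i$ is a simple root of its equation.

**Step 3 (counting singular zeros).** We have
$$\psi'(w)=\frac{w^4-4w^2-1}{(w^2-1)^2}.$$
Hence $\psi$ has four simple critical points, given by $w^2=2\pm\sqrt5$. Its critical values are a nonzero real pair and a nonzero imaginary pair, each of opposite signs. They are therefore distinct.

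The driver equations define a curve in the variables $t$ and $w_j$. Let $Y$ be its smooth compact model, possibly disconnected. Each $w_j$ has degree $3^{n_1-1}$ on $Y$. Thus $\chi(w_j)$ has $2\cdot3^{n_1-1}$ poles, counted with multiplicity, and they lie over $t=3j\pm1$. These values of $t$ differ from driver to driver, so the poles do not cancel in $S$. Consequently $S$ has degree $2n_13^{n_1-1}$.

It follows that, with finitely many exceptions, each complex value is taken by $S$ at $2n_13^{n_1-1}$ distinct finite points at which all $w_j\ne\pm1$, all $\phi'(w_j)\ne0$, and $dS/dt\ne0$. Call such a value *good*.

Choose the $\gamma_i$ generically. Then, for every critical value $\omega$ of $\psi$ and all responders $i\ne i'$, the value $\gamma_i+\omega$ is good, and $\gamma_i+\omega-\gamma_{i'}$ is neither zero nor a critical value of $\psi$.

A *label* consists of:

- a responder $i$ and a critical point $w_i$ of $\psi$;
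- a point of $Y$ at which $S=\gamma_i+\psi(w_i)$;
- one of the three simple roots at each other responder.

The number of labels is
$$4n_2\cdot2n_13^{n_1-1}\cdot3^{n_2-1}=8n_1n_23^{n-4}\ge d_n.$$
Each label gives a zero $(z,\theta(t))$ of $\Phi$ at which all $\xi_k\ne0$.

**Step 4 (each label gives a branch of $\Delta$).** Fix a label with responder $i$. Replace the equation $F_i=0$ by $s_i=1/(1+w)$, where $w$ is a parameter near $w_i$. All diagonal blocks of the new Jacobian are nonsingular. The new system therefore has a local holomorphic solution $z=Z(w,\theta)$, for all $\theta\in\mathcal A$ near $\theta(t)$.

Put $H(w,\theta)=F_i(Z(w,\theta),\theta)$. By (11), on the line,
$$H=\frac{1-a_i}{a_i(1+w)}\big(S(t)-\gamma_i-\psi(w)\big).$$
At the labeled point, $H=H_w=0$, while $H_t\ne0$ and $H_{ww}\ne0$.

Take affine coordinates $(t,\tau)\in\mathbb C\times\mathbb C^{m-1}$ on $\mathcal A$, the same for all labels, in which $\theta(t)=(t,\mathbf 0)$. The implicit function theorem solves $H=H_w=0$ for $w$ and $t$ as holomorphic functions of $\tau$ near $\mathbf 0$. Write $t=T(\tau)$.

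Since $\Phi(Z,\theta)=He_i$, the vector $\zeta=\partial Z/\partial w$ satisfies $J\zeta=\mathbf 0$ along this solution. At $\tau=\mathbf 0$, no other node depends on node $i$. Hence, by (10), $\tilde u$ and $\tilde v$ are nonzero multiples of $e_i$. As $u_1\ne u_2$ and $v_1\ne v_2$, the triple is admissible at $\tau=\mathbf 0$, and therefore for small $\tau$. Thus the graph of $T$ lies in $\Delta$.

**Step 5 (the branches are distinct).** We recover the label from the germ $T$. First, $t=T(\mathbf 0)$. Since $H_w=0$, the tangent hyperplane of the graph at $\tau=\mathbf 0$ is $\ker\partial_\theta H$.

Changing the row of $P$ of a responder $i'\ne i$ does not change $H$, because no other node depends on $i'$. Adding $r^\top$ to row $i$ of $P$, where $r^\top\mathbf 1=0$, leaves $Z$ unchanged and adds $s_i\,r^\top u$ to $H$. The tangent hyperplane therefore determines $i$. It also determines $u$ up to scaling and addition of a constant vector.

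The distinct values $u_1,u_2$ are common to all labels, so $u$ itself is determined. Finally, (11) gives $w_k=\kappa_k+\xi_k/x_k$ for every $k\ge3$. This recovers the label.

Now let $g(t,\tau)\ne0$ vanish on $\Delta$. Regard $g$ as a polynomial in $t$ over the integral domain of holomorphic germs in $\tau$. It has at least $d_n$ distinct roots $T$, so its degree is at least $d_n$. ∎

We can now prove the main result.

**Theorem 1.** Consider system (1) in the setting of Section II-C. Suppose that $n\ge5$ and that the profiles are unordered. Then
$$d(\mathcal C)\ge d_n\qquad\text{and}\qquad d(\mathcal E)\ge d_n.$$
The bound holds even for families that only have to decide correctly where $R_1<1<R_2$.

*Proof:* By Lemma 2, $\mathcal C$ and $\mathcal E$ are complementary in $\mathcal U$, so it suffices to treat $\mathcal C$. Take a deciding family and discard its zero members.

By Lemma 3 i), every neighborhood of a point of $\Sigma_0$ contains a nonempty open subset of $\mathcal U\cap\mathcal C$ and a nonempty open subset of $\mathcal U\setminus\mathcal C$. The signs of the family cannot all be constant on such a neighborhood. Hence the product of the family vanishes on $\Sigma_0$.

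By Lemma 3 iii), the product vanishes on $\Delta$. As $\Delta$ is irreducible, some member vanishes on $\Delta$, and Proposition 3 applies. ∎

**Corollary 1.** Assume the hypotheses of Theorem 1. Consider finitely many matrices $M(\theta)$ that are Metzler on $\mathcal P$ and whose entries are polynomials of degree at most $r\ge1$. Suppose that the signs of the numbers $\lambda_{\max}(M(\theta))$ determine membership in $\mathcal C$ (resp. $\mathcal E$) outside a null set. Then one of the matrices has order at least $d_n/r$.

*Proof:* For a matrix of order $N$, write $\det(\lambda I-M(\theta))=\lambda^kg(\lambda,\theta)$ with $g(0,\cdot)\not\equiv0$. The polynomial $g(0,\cdot)$ has degree at most $rN$.

Suppose that the sign of $\lambda_{\max}(M)$ is not locally constant at $\theta$. Then nonzero values of $\lambda_{\max}(M)$ tend to zero along a sequence converging to $\theta$. These values are roots of $g$, so $g(0,\theta)=0$. The product of the polynomials $g(0,\cdot)$ thus vanishes on $\Sigma_0$, and we conclude as in Theorem 1. ∎

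**Remark 2.** For a nonnegative matrix $M$, we have $\rho(M)-1=\lambda_{\max}(M-I)$. Hence Corollary 1 covers the spectral conditions of [1], all of which have order $n$ and $r=1$. Comparisons of profiles have degree zero, and comparisons of infection rates or their row sums have degree one. The general idea of bounding the size of a description by the degree of its algebraic boundary is classical; see [12] for linear matrix inequalities.

Theorem 1 cannot be improved by more than a constant factor. The proof uses Hermite's method of counting real solutions [14, Chapter 4], whose parametric form is developed in [15].

**Theorem 2.** Consider system (1) in the setting of Section II-C, with unordered profiles. Then $d(\mathcal C)\le8n^23^n$ and $d(\mathcal E)\le8n^23^n$.

*Proof:* **Step 1 (reduction to nonsingular zeros).** The polynomials $\det(I-C^{-1}P)$ and $\det(I-CQ)$ are nonzero at $P=Q=\mathbf 1e_2^\top$. So $R_1\ne1$ and $R_2\ne1$ almost everywhere.

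By Lemma 2, $\mathcal E$ agrees almost everywhere with $\{R_2>1\}\setminus\mathcal C$. Moreover, $R_2<1$ holds exactly when the leading principal minors of $I-CQ$ are positive, and these have degree at most $n$. It therefore suffices to treat $\mathcal C$.

Let $\mathcal Z(\theta)$ be the finite set of complex zeros of $\Phi(\cdot,\theta)$ with $\det J\ne0$ and no zero coordinate. Where $s\gg\mathbf 0$ and $u,v$ are nonconstant, $\partial_\theta\Phi$ is surjective. By (5) and Sard's theorem, for almost all $\theta\in\mathcal P$ every coexistence equilibrium lies in $\mathcal Z(\theta)$. Conversely, a zero with $z\gg\mathbf 0$ has $s\gg\mathbf 0$ by (3), so it is a coexistence equilibrium.

For $K\subset[2n]$ put $z^K=\prod_{k\in K}z_k$. For almost all $\theta$, the number of coexistence equilibria is then
$$4^{-n}\sum_{K\subset[2n]}\ \sum_{z\in\mathcal Z(\theta)\cap\mathbb R^{2n}}\operatorname{sign}z^K.\tag{12}$$

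**Step 2 (Hermite matrices).** Let $V(z)$ be the column vector of all monomials of degree at most $2n$, and put
$$\Gamma_K(\theta)=\sum_{z\in\mathcal Z(\theta)}z^K\,V(z)V(z)^\top.$$
As $\Phi$ is quadratic in $z$,
$$\Phi(z')-\Phi(z)=J\big((z+z')/2\big)(z'-z).$$
For $z\in\mathcal Z(\theta)$, the polynomial $z'\mapsto\det J((z+z')/2)$ is therefore nonzero at $z$ and zero at all other points of $\mathcal Z(\theta)$. Its degree is at most $2n$. Hence the vectors $V(z)$, $z\in\mathcal Z(\theta)$, are linearly independent.

For real $\theta$, the matrix $\Gamma_K$ is real and symmetric. Each conjugate pair of zeros contributes one positive and one negative square. So the signature of $\Gamma_K$ equals the inner sum in (12). By Descartes' rule, this signature is determined by the signs of the coefficients of the characteristic polynomial of $\Gamma_K$.

Let $E(\theta)$ be such a coefficient, not identically zero. On a dense Zariski open subset of $\mathcal A$, the sets $\mathcal Z(\theta)$ form a finite algebraic covering, and $E$ is symmetric in its sheets. Thus $E$ is a quotient of two coprime real polynomials in $\theta$. It remains to bound their degrees. The larger of the two degrees is the number of poles of $E$ on a generic complex line $\theta(t)$, counted with multiplicity and including $t=\infty$.

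**Step 3 (counting poles).** By the Cauchy–Binet formula, for some $k$,
$$E=\pm\sum_{\mathcal T\subset\mathcal Z,\ |\mathcal T|=k}\ \Big(\prod_{z\in\mathcal T}z^K\Big)\det\big[V(z)^\top V(z')\big]_{z,z'\in\mathcal T}.$$
Each term has degree at most $6n$ in each point $z$. Hence
$$|E|\le\mathrm{const}\cdot\prod_{z\in\mathcal Z}\max(1,\|z\|)^{6n}.\tag{13}$$

Let $W$ be the smooth compact model of the curve $\{(z,t):z\in\mathcal Z(\theta(t))\}$. At $y\in W$, let $o_y\ge0$ be the largest pole order of a coordinate of $z$. If $t$ has ramification index $r_y$ at $y$, then $y$ accounts for $r_y$ sheets, each growing with exponent $o_y/r_y$. By (13), $E$ has at most $6n\sum_yo_y$ poles.

The sum $\sum_yo_y$ is the number of poles of a generic linear form $L(z)$ on $W$. It thus equals the number of points at which $L$ takes a generic value. These points are isolated solutions of the following system in $(z,s,t)$: the $2n$ equations $F_i=G_i=0$ with $s$ treated as an unknown, the $n$ equations defining $s$, and the equation fixing $L(z)$.

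Apply (F2) to the groups $z,t,s_1,\dots,s_n$, with symbols $Z,T,S_1,\dots,S_n$. We need the coefficient of $Z^{2n}TS_1\cdots S_n$ in
$$Z\prod_{i=1}^n(Z+T+S_i)^2(Z+S_i).$$
The coefficient of $S_i$ in the $i$th factor is $3Z^2+4ZT+T^2$, so the required coefficient is $4n3^{n-1}$. Hence $E$ has at most $6n\cdot4n3^{n-1}=8n^23^n$ poles. ∎

## VI. Nonexistence of a Formula for the Exclusion Threshold

Corollary 1 does not allow the output of one spectral computation to be fed into another. We now allow any finite amount of such nesting, and ask for the threshold itself.

For $\theta\in\mathcal U\cap\mathcal C$ and $\theta'\in\mathcal U\setminus\mathcal C$, define
$$t^*=\max\{t\in[0,1]:(1-t)\theta+t\theta'\in\mathcal C\}.$$
The maximum exists by Lemma 3 i). The infection rates change linearly along this path, and $t^*$ is the last point at which virus 2 fails to win. By Proposition 2, such pairs $(\theta,\theta')$ form a set of positive measure.

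**Theorem 3.** Assume the hypotheses of Theorem 1, and let $\mathbb K\subset\mathbb C$ be any countable field of constants. For almost every such pair $(\theta,\theta')$, the number $t^*$ cannot be obtained from $\mathbb K$ and the entries of $\theta,\theta'$ by finitely many of the following operations, each applied to numbers already obtained:

i) arithmetic operations and radicals of any order;

ii) taking an eigenvalue of a matrix of order less than $d_n$;

iii) taking the endemic equilibrium of a strongly connected single-virus SIS network on $N$ nodes, where $2^N<d_n$.

In particular, iii) allows every $N\le n$.

The Galois-theoretic step of the proof is standard; see [16] for a similar use.

*Proof:* Let $g$ be an irreducible polynomial defining $\Delta$. Its degree $d$ satisfies $d\ge d_n\ge48$. Enlarge $\mathbb K$ so that it contains the coefficients of $g$.

By Lemma 3 ii), the pairs whose segment meets $\Sigma\setminus\Delta$ form a set of dimension at most $(m-2)+1+m<2m$. So, for almost every pair, $t^*$ is a root of
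$$\hat g(t)=g((1-t)\theta+t\theta').$$
For almost every pair, the $2m$ free coordinates of $\theta,\theta'$ are also algebraically independent over $\mathbb K$. By (F3), $\hat g$ then has Galois group $S_d$ over $\mathbb K(\theta,\theta')$.

An endemic equilibrium $\bar x$ in iii) solves $N$ quadratic equations. Their Jacobian is Metzler and maps $\bar x\gg\mathbf 0$ to $-\operatorname{diag}(B\bar x)\bar x\ll\mathbf 0$, so it is nonsingular. All conjugates of $\bar x$ are then nonsingular solutions, and by Bézout's theorem there are at most $2^N<d$ of them.

Thus the result of each operation lies in a Galois extension $\mathbb L'$ of the current field $\mathbb L$ whose group is solvable or embeds in $S_{d-1}$. We take $\mathbb L'$ as the next field.

Suppose that the Galois group of $\hat g$ over $\mathbb L$ contains the alternating group $A_d$. Its group over $\mathbb L'$ is a normal subgroup, and the quotient is a quotient of $\operatorname{Gal}(\mathbb L'/\mathbb L)$. This normal subgroup either contains $A_d$ or is trivial. It cannot be trivial, because $A_d$ is not solvable and has more than $(d-1)!$ elements.

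By induction, $\hat g$ remains irreducible after every operation. Its root $t^*$ is therefore never obtained. ∎

**Remark 3.** Theorems 1 and 3 concern exact criteria and exact formulas. They are not exponential lower bounds on running time, and they do not prevent numerical approximation of $t^*$.

## VII. Numerical Example

Let $n=10$, $D^1=D^2=I$, $h=0.1$, and
$$a=(0.6,\,0.4,\dots,0.4)^\top,\qquad b=0.5\cdot\mathbf 1.$$
Assumption 2 holds throughout $\mathcal P$, and virus 2 has the larger profile at nine of the ten nodes. Take $\theta^0,\theta^1$ from the proof of Proposition 2, with $p=0.9$. Make both networks fully connected by replacing each matrix $M$ with $(1-10^{-5})M+10^{-6}\mathbf 1\mathbf 1^\top$.

On the segment between the two networks, $C^{-1}P(\mathbf 1+e_1)\ll\mathbf 1+e_1$ and $c_2q_{22}>1$. Hence $R_1<1<R_2$, and the local tests favor virus 2 throughout.

Take $\mu=0.8$, $\nu=0.85$ and $\varepsilon=0.001$ in (6). At $\theta^0$, before the replacement,
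$$F_1=0.0516,\quad F_3=0.00816,\quad G_1=-1.05\times10^{-5},\quad G_3=-0.001322.$$
The replacement changes each value by at most $10^{-5}$. The first network therefore has a coexistence equilibrium.

In the second network, $P=Q=\mathbf 1\pi^\top$ with $\pi_1=10^{-6}$. The second spectral radius in (4) equals one only if $\pi^\top s=1/2$. The first is then at most $5/6+2.5\times10^{-6}<1$. So there is no coexistence equilibrium, and virus 2 wins.

For these profiles, an exact criterion made of spectral tests with affine entries needs a matrix of order at least $d_{10}=91{,}854$. The same bound holds for every $a_1\in(0.5,0.6]$. At $a_1=0.5$, Proposition 1 applies and no test is needed.

## VIII. Conclusion

We determined how far the comparison of single-virus endemic equilibria in [1] can be extended toward an exact criterion. Ordered profiles decide coexistence and exclusion on their own. For every unordered pair on $n\ge5$ nodes, an exact polynomial criterion over all positive infection matrices with those profiles needs degree $\Theta(n^23^n)$. In that case, on a set of linear paths of positive measure, the exclusion threshold also has no formula in the operations of Theorem 3.

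Our proofs use the freedom to vary each directed edge weight separately. They do not cover symmetric infection matrices or a fixed sparse graph, where smaller criteria may exist. The optimal constant in front of $n^23^n$ also remains to be found.
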